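# Statistical Limits of Robust Markov Decision Processes for Monotone Treatment Decisions

Claude

*Autonomous unpublished manuscript*

Robust Markov decision processes protect medical treatment policies against errors in a transition probability matrix (TPM) estimated from patient records. Zhang, Steimle, and Denton showed that monotonicity and an increasing failure rate (IFR) condition make their robust treatment model easy to solve. In this article, we determine how accurate such structure allows any method to be. We consider models with $T$ epochs, total reward in $[0,1]$, monotone rewards and risks, and an unknown IFR TPM that does not depend on treatment. The data are $N$ complete, independent patient records, and the numbers of health states and treatment options are unrestricted. For each fixed $T\ge2$, we prove that the minimax regret is $N^{-(T-1)/(T^2-T+1)}$ up to logarithmic factors. As $T$ grows, the number of records needed for regret $1/100$ is $\exp(T^{1/2+o(1)})$. The lower bounds apply to every method, robust or not. Both upper bounds are attained by one robust model, which has a nonrectangular uncertainty set, a stationary optimal policy of nature, and a polynomial-time algorithm.

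Key words: robust Markov decision process; medical decision making; increasing failure rate; minimax regret; sample complexity

Subject classifications: Dynamic programming/optimal control: Markov. Statistics: Nonparametric. Health care: Treatment.

## 1. Introduction

Treatment models for chronic diseases often summarize a patient's condition by an ordered health state, such as a range of values of a laboratory test. Transitions among these states are estimated from a limited number of records. A finer set of states describes the patient better but leaves fewer observations for each state. Modelers commonly assume the *increasing failure rate* (IFR) property, under which a sicker patient has a stochastically worse future (Alagoz et al. 2004, Shechter et al. 2008). This property links neighboring states, so it might compensate for sparse data.

Robust Markov decision processes (RMDPs) account for estimation error by optimizing against the worst transition probability matrix (TPM) in an uncertainty set (Iyengar 2005, Nilim and El Ghaoui 2005, Wiesemann et al. 2013). Zhang et al. (2017) developed an RMDP treatment model with separate confidence intervals for each row of the TPM. Their Proposition 3 shows that nature has a stationary optimal policy in the interval model if rewards and risks are monotone and the worst-case TPM is IFR. In their diabetes study, the guaranteed performance was well below the simulated performance, and they proposed studying uncertainty sets that are not rectangular. We ask how much any uncertainty set, or any other method, can gain from monotonicity and the IFR property.

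The closest earlier results suggest an error of order $N^{-1/3}$ from $N$ records. Up to a logarithm, this is the rate for estimating stochastically ordered conditional distributions under a Lipschitz condition (Mösching and Dümbgen 2020). For scalar processes with Lipschitz kernels and $T$ epochs, Backhoff et al. (2022) obtain the rate $N^{-1/(T+1)}$ in adapted Wasserstein distance, and $N^{-1/3}$ if the process is Markov. Other guarantees depend on an effective dimension of the uncontrolled state (Wan et al. 2024), or require a simulator and grow exponentially with the horizon (Kearns et al. 2002). We know of no earlier minimax rate for multistage decisions under monotonicity alone.

Our contributions are of two kinds. All of them concern monotone models with an IFR TPM, total reward in $[0,1]$, and complete records. On the side of lower bounds, we construct models in which (1) every method has regret of order at least $N^{-(T-1)/(T^2-T+1)}$ for fixed $T$, and (2) every method needs $\exp(\Omega(\sqrt T))$ records to reach a small constant regret. The exponents in (1) are $1/3,\ 2/7,\ 3/13,\dots$ for $T=2,3,4,\dots$. Thus the cube-root rate fails as soon as there are two decisions, although the health state is scalar and Markov.

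On the side of upper bounds, we give one RMDP that (1) matches the first bound up to logarithmic factors, (2) matches the second up to a logarithmic factor in the exponent, and (3) recovers the cube-root rate, up to a logarithm, when the number of treatment options is bounded. None of these guarantees depends on the number of health states.

Section 2 defines the model and the uncertainty set. Section 3 states the results, Section 4 constructs the hard models, and Section 5 concludes. All proofs are in Appendix A.

## 2. Model Formulation

We use the treatment model of Zhang et al. (2017), with the order of the health states reversed for convenience.

**Time horizon.** The epochs are $1,\dots,T$, where $T\ge2$. No decision is made at epoch $T$.

**States.** The health states $\mathcal L=\{1,\dots,|\mathcal L|\}$ run from sickest to healthiest. The treatment state $m_t\in\mathcal M=\{0,1\}^n$ records which of $n$ options have been started, with $m_1=0$. An absorbing state with zero reward represents complications and death.

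**Actions.** The action $a_t\in\{0,1\}^n$ starts a set of options, and $m_{t+1}=m_t\vee a_t$.

**Rewards.** The immediate rewards are $r_t(\ell_t,m_t,a_t)$, the terminal reward is $r_T(\ell_T,m_T)$, and the discount factor is $\lambda\in(0,1]$.

**Probabilities.** The patient is absorbed after epoch $t$ with probability $p_t^{\rm E}(\ell_t,m_t,a_t)$. The health state is a Markov chain with initial distribution $\mu$ and a TPM $Q$ that does not depend on treatment. We write $F_Q(x,y)=\sum_{z\le y}Q(x,z)$ for $y=0,\dots,|\mathcal L|$.

### 2.1. MDP formulation and minimax regret

Averaging over absorption, a health path $\boldsymbol\ell$ and an action sequence $\boldsymbol a$ earn
$$R(\boldsymbol\ell,\boldsymbol a)=\sum_{t=1}^T\lambda^{t-1}r_t\prod_{k<t}(1-p_k^{\rm E}).$$
Let $V^\pi(Q)$ be the expectation of $R$ under a policy $\pi$, which may be randomized and history dependent. Let $V(Q)=\max_\pi V^\pi(Q)$.

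**DEFINITION 1.** A model is *monotone* if the following conditions hold:

(A): all rewards are nonnegative and nondecreasing in the health state;

(B): all probabilities $p_t^{\rm E}$ are nonincreasing in the health state;

(C): $Q$ is IFR, that is, $F_Q(x,y)$ is nonincreasing in $x$ for every $y$;

(D): $R\le1$ for all health paths and action sequences.

Conditions (A) and (B) correspond to Conditions (III) and (IV) of Zhang et al. (2017). They make $R$ nondecreasing in $\boldsymbol\ell$. Condition (C) places their IFR assumption on the true TPM instead of the worst-case TPM. Condition (D) fixes the unit of reward.

The data are $N\ge3$ independent, complete paths $(\ell_1,\dots,\ell_T)$ of the health chain. A *procedure* receives the data and every component of the model except $Q$, and returns a policy $\hat\pi$. Its *regret* is $V(Q)-V^{\hat\pi}(Q)$.

**DEFINITION 2.** The *minimax regret* $\rho(N,T)$ is the infimum of the numbers $\rho$ for which some procedure has regret at most $\rho$, with probability at least $9/10$, in every monotone model with $T$ epochs.

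Whenever an RMDP correctly guarantees that its policy earns at least $\hat V$, its conservativeness $V(Q)-\hat V$ is at least its regret. Lower bounds on regret therefore limit every choice of uncertainty set, uncertainty budget, and confidence level.

### 2.2. Uncertainty Set Formulation: Pooled Interval Model

Let $\nu_t$ be the distribution of $(\ell_t,\ell_{t+1})$ and let $\hat\nu_t$ be its empirical distribution. For a confidence level $1-\alpha$, put
$$\eta=\frac4N\Big(4\ln(2N+1)+\ln\frac{8T}{\alpha}\Big).$$
Let $\mathcal E$ be the event that
$$\Big|\sqrt{\hat\nu_t(I\times J)}-\sqrt{\nu_t(I\times J)}\Big|\le\sqrt\eta\quad\text{for all }t<T\text{ and all intervals }I,J\subseteq\mathcal L. \tag{1}$$

The *pooled interval model* $\mathcal Q^{\rm PIM}$ is the set of IFR TPMs $Q'$ that satisfy
$$F_{Q'}(x,y)-F_{Q'}(x',y')\le\left(\frac{\sqrt{\hat\nu_t(I\times J)}+\sqrt\eta}{\sqrt{\hat\nu_t(I\times\mathcal L)}-\sqrt\eta}\right)^2,\qquad I=[x',x],\quad J=(y',y], \tag{2}$$
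for all $t<T$, $x'\le x$, and $y'\le y$ such that $\hat\nu_t(I\times\mathcal L)>\eta$.

If $x'=x$ and $y'=y-1$, then (2) is an upper confidence limit for one transition probability. The other constraints pool neighboring rows and columns. Pooling over intervals is familiar from confidence bands for monotone regression (Yang and Barber 2019).

*Remark 1:* Row-by-row intervals admit no guarantee that is independent of $|\mathcal L|$, because they must allow every distribution in an unobserved row. For example, let $T=2$, let $\mu$ be uniform, let every row of $Q$ lead to state $|\mathcal L|$, and pay a reward of one only for ending there. Then $V(Q)=1$, but the row-by-row interval model guarantees at most $N/|\mathcal L|$.

## 3. Analysis and Algorithm for the Pooled Interval Model

We first solve the robust problem, then bound its conservativeness and compare the result with what any procedure can achieve. The letter $C$ denotes an absolute constant that may change from line to line.

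**PROPOSITION 1.** *Consider a monotone model.*

*(a): If $\mathcal Q^{\rm PIM}$ is nonempty, it contains a TPM $\bar Q$ with $F_{\bar Q}\ge F_{Q'}$ for all $Q'\in\mathcal Q^{\rm PIM}$. This TPM is found by one shortest path computation of size polynomial in $|\mathcal L|$ and $T$.*

*(b): The policy $\bar\pi$ obtained by backward induction with $\bar Q$ earns at least $V(\bar Q)$ against every sequence of TPMs in $\mathcal Q^{\rm PIM}$. Hence the time-varying and time-invariant robust problems both have value $V(\bar Q)$, and $(\bar Q,\dots,\bar Q)$ is an optimal policy of nature.*

*(c): The event $\mathcal E$ has probability at least $1-\alpha$. On $\mathcal E$, we have $Q\in\mathcal Q^{\rm PIM}$ and $V(\bar Q)\le V^{\bar\pi}(Q)\le V(Q)$.*

Proposition 1 uses standard ideas; see Haddad and Pekergin (2009) for stochastic comparison of interval Markov chains. It gives the whole algorithm: compute $\bar Q$ and solve one ordinary MDP. If $\mathcal Q^{\rm PIM}$ is empty, any policy may be returned. The matrix $\bar Q$ does not depend on the rewards or the treatment options.

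**PROPOSITION 2.** *On $\mathcal E$, every monotone model satisfies*
$$V(Q)-V(\bar Q)\le18\,T\,(|\mathcal M|\eta)^{1/3}.$$

The reason is that a bounded monotone value function cannot be steep near many health states. However, each treatment state has its own value function, and a policy can select the one that is steep near the patient's current state. Our main result determines the cost of this effect.

**PROPOSITION 3.** *Let $\kappa_T=(T-1)/(T^2-T+1)$.*

*(a): For every $N$, $T$, and procedure, there is a monotone model with $O(T^2+\log N)$ treatment options in which, with probability at least $1/7$, the regret is at least*
$$\frac{N^{-\kappa_T}}{2^{T+5}\,T(T+1)}.$$

*(b): On $\mathcal E$, every monotone model satisfies $V(Q)-V(\bar Q)\le C\,T^2\eta^{\kappa_T}\ln^3N$.*

Part (a) uses the model of Section 4.1. The idea behind part (b) is that a patient can always be treated as if slightly sicker. Raising each of the first $t$ random inputs of the chain by $s$ raises the percentile of $\ell_t$ by at least $s^t$. This forces the value functions selected by an optimal policy to be Hölder continuous on average, with exponent $1/t$. We then chain the constraints (2) across dyadic scales.

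The next proposition covers long horizons, for which Proposition 3 is uninformative.

**PROPOSITION 4.** *(a): Let $k=\lceil\log_2(4N)\rceil$ and $T\ge k+2$. For every procedure, there is a monotone model with at most $2T$ treatment options in which, with probability at least $1/7$, the regret is at least*
$$\min\Big\{\frac1{32},\ \frac{\sqrt T}{512(k+1)}\Big\}.$$

*(b): Suppose $h=\ln(1/\eta)\ge1$. On $\mathcal E$, every monotone model satisfies*
$$V(Q)-V(\bar Q)\le C\,\frac{\sqrt T\,\ln^{3/2}(Th)}{h}.$$

The square root parallels the one in the theory of learning monotone Boolean functions (Bshouty and Tamon 1996). Here the unknown object is a chain on an arbitrarily large state space, and decisions cannot anticipate the future. Part (b) is proved by a nonanticipative coupling and the small-set expansion of the Boolean cube.

**COROLLARY 1.** *(a): For each fixed $T\ge2$, there are constants $c_T,C_T>0$ such that*
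$$c_TN^{-\kappa_T}\le\rho(N,T)\le C_TN^{-\kappa_T}\ln^4N.$$

*(b): For all large $T$, the least $N$ with $\rho(N,T)\le1/100$ lies between $\exp(\sqrt T/C)$ and $\exp(C\sqrt T\ln^{3/2}T)$.*

*Remark 2:* The linear growth of the sample size with $|\mathcal M|$ in Proposition 2 is necessary, up to factors polynomial in $n$ and $T$. For $T=n\ge6$ and $N=2^{n-4}$, the model in Proposition 4(a) has exactly $n$ options. Thus $|\mathcal M|/16$ records can leave regret at least $1/(512\sqrt n)$.

## 4. Examples: Monotone Models That Are Hard to Learn

Both examples have a TPM indexed by a vector $\theta$ of unknown bits. They share two devices.

**Layers.** The health states form $T$ layers, and the chain is in layer $t$ at epoch $t$. Each layer lies below the preceding one. Within a layer, states are strings of digits in lexicographic order. The rows of the last layer lead to the lowest state. Such a TPM is IFR if each transition applies a random order-preserving map to the current layer.

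**Claims.** Each epoch has its own group of treatment options. The subset that is started encodes a *claim* about the newest digits and, at some epochs, a choice between *safe* and *risky*. The treatment state therefore stores all past claims. The patient is absorbed if the health state is below the string formed from the claimed digits, or if the action or treatment state is not a valid code. Otherwise there is no absorption. This rule satisfies Condition (B). Immediate rewards are zero, $\lambda=1$, and invalid codes have terminal reward zero.

A policy can thus understate the patient's health but cannot overstate it, as in mechanism design with partially verifiable information (Green and Laffont 1986). The terminal rewards will make truthful claims optimal.

### 4.1. A Model with a Fixed Horizon

Let $t=T-1$, let $c\ge2$ be an integer, and put $w=c^{t-1}$.

**States.** Take independent *coarse digits* $H_1,\dots,H_t$, uniform on $\{0,\dots,w-1\}$, and *fine digits* $E_1,\dots,E_t$, uniform on $\{0,\dots,c-1\}$. The state at epoch $k\le t$ is
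$$(H_k,\dots,H_1,E_k,\dots,E_1).$$
Write the state at epoch $t$ as $x=(H,j,i)$. Here $H=(H_t,\dots,H_1)$, $j=E_t$, and $i\in\{0,\dots,w-1\}$ has base-$c$ digits $E_{t-1},\dots,E_1$. There is one unknown bit $\theta_x$ for each $x$.

**Probabilities.** The final state is $(d,H,z)$, where $d$ is uniform on $\{0,\dots,w-1\}$ and $z$ is a bit with
$$\Pr(z=1\mid x,d)=\frac14+\frac{j+\mathbf 1\{d<i\}+\theta_x\mathbf 1\{d=i\}}{2c}\in\Big[\frac14,\frac34\Big]. \tag{3}$$
Inserting the same digits at the same positions preserves lexicographic order. In the last transition, for fixed $d$, a larger $H$ gives a larger final state. For fixed $d$ and $H$, the probability (3) is nondecreasing in the lexicographic order of $(j,i)$. Hence $Q$ is IFR for every $\theta$.

**Actions.** At epoch $k$ the policy claims $(\hat H_k,\hat E_k)$. At epoch $t$ it also chooses safe or risky. This uses $t\lceil t\log_2c\rceil+1$ options. The claims determine $(\hat H,\hat j,\hat i)$.

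**Rewards.** The terminal reward is $(1+S+X)/(T(T+1))$, where
$$S=\frac1w\sum_{k=1}^t\Big((t+2)\hat H_k+\frac{\hat E_k}{c}\Big),\qquad
X=\begin{cases}\dfrac1w\Big(\dfrac14+\dfrac{\hat j+1/2}{2c}\Big),&\text{if safe},\\[2mm] \mathbf 1\{\ell_T\ge(\hat i,\hat H,1)\}-\dfrac{w-1-\hat i}{w},&\text{if risky}.\end{cases}$$
Since $0\le S\le t(t+3)$ and $|X|\le1$, Conditions (A) and (D) hold.

The exponent in Proposition 3 can be read from this model. There are $c^{t^2}$ states $x$. Only one visit to $x$ in $c^{t-1}$ is informative about $\theta_x$, and about $c^2$ informative visits are needed. Thus about $c^{t^2+t+1}$ records are needed to avoid a loss of order $c^{-t}$.

### 4.2. A Model with a Long Horizon

Let $k\ge1$ and $J=\lfloor(T-1)/(k+1)\rfloor\ge1$. The horizon begins with $J$ blocks of $k+1$ epochs. Each remaining layer has one state and no treatment options.

**States.** Block $j$ uses fresh fair bits $B=(B_k,\dots,B_1)$. The state at its $i$th epoch is $(B_i,\dots,B_1)$ for $i\le k$. The state at its last epoch is $(B,\theta_{j,B})$. All these transitions preserve order.

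**Actions.** At the $i$th epoch the policy claims $\hat B_i$. At the $k$th epoch it also chooses safe or risky. At the last epoch it claims the final bit $\hat z$. Each block uses $k+2$ options.

**Rewards.** A block scores $\sum_i\hat B_i+1/2$ if safe was chosen, and $\sum_i\hat B_i+\hat z$ otherwise. If the total score is $S$, the terminal reward is
$$\psi(S)=\min\Big\{1,\Big(\frac12+\frac{S-S_0}{16\sqrt T}\Big)^+\Big\},\qquad S_0=J\Big(\frac k2+\frac34\Big).$$
Conditions (A) and (D) hold because this reward lies in $[0,1]$ and depends only on the treatment state.

## 5. Conclusions

Monotonicity and the IFR property allow a robust treatment model whose accuracy does not depend on the number of health states. This requires sharing data across rows, which can be done while keeping a stationary policy of nature. Without a bound on the number of treatment options, the best convergence exponent is $(T-1)/(T^2-T+1)$, and a small constant regret requires $\exp(T^{1/2+o(1)})$ records. No uncertainty set or budget can improve these exponents.

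The results have limitations. The hard models have many health states and artificial treatments, so they describe what the structural assumptions imply, not the difficulty of a particular clinical problem. The upper bounds assume uncensored records and an exactly IFR TPM, and their constants are too large for small studies. Logarithmic gaps remain between the upper and lower bounds. Future work could address censoring and the sharp rate for intermediate numbers of treatment options.

## References

Alagoz, O., L. M. Maillart, A. J. Schaefer, M. S. Roberts. 2004. The optimal timing of living-donor liver transplantation. *Management Science* **50** 1420–1430.

Backhoff, J., D. Bartl, M. Beiglböck, J. Wiesel. 2022. Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability* **32** 529–550.

Boucheron, S., O. Bousquet, G. Lugosi. 2005. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9** 323–375.

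Bshouty, N. H., C. Tamon. 1996. On the Fourier spectrum of monotone functions. *Journal of the ACM* **43** 747–770.

Green, J. R., J.-J. Laffont. 1986. Partially verifiable information and mechanism design. *Review of Economic Studies* **53** 447–456.

Haddad, S., N. Pekergin. 2009. Using stochastic comparison for efficient model checking of uncertain Markov chains. *Proceedings of QEST 2009*.

Iyengar, G. N. 2005. Robust dynamic programming. *Mathematics of Operations Research* **30** 257–280.

Kearns, M., Y. Mansour, A. Y. Ng. 2002. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* **49** 193–208.

Mösching, A., L. Dümbgen. 2020. Monotone least squares and isotonic quantiles. *Electronic Journal of Statistics* **14** 24–49.

Nilim, A., L. El Ghaoui. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research* **53** 780–798.

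O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Shechter, S. M., M. D. Bailey, A. J. Schaefer, M. S. Roberts. 2008. The optimal time to initiate HIV therapy under ordered health states. *Operations Research* **56** 20–33.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Wan, J., S. R. Sinclair, D. Shah, M. J. Wainwright. 2024. Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.

Wiesemann, W., D. Kuhn, B. Rustem. 2013. Robust Markov decision processes. *Mathematics of Operations Research* **38** 153–183.

Yang, F., R. F. Barber. 2019. Contraction and uniform convergence of isotonic regression. *Electronic Journal of Statistics* **13** 646–677.

Zhang, Y., L. N. Steimle, B. T. Denton. 2017. Robust Markov decision processes for medical treatment decisions. Working paper, Optimization Online.

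## Appendix

### A. Proofs of Propositions

**Proof of Proposition 1.** (a) In the variables $F(x,y)$, the set $\mathcal Q^{\rm PIM}$ is described by (2) and by
$$F(x,0)=0,\quad F(x,|\mathcal L|)=1,\quad F(x,y-1)\le F(x,y),\quad F(x+1,y)\le F(x,y).$$
Add a root variable fixed at zero. Every constraint then consists of inequalities $F(v)-F(v')\le c$, each of which we represent by an arc of length $c$ from $v'$ to $v$. All nodes are reachable from the root, and feasibility excludes negative cycles. The shortest distances from the root satisfy all constraints and bound every feasible $F$ from above. They define $F_{\bar Q}$.

(b) Let $\bar v_t$ be the optimal value functions under $\bar Q$, so that
$$\bar v_t(\ell,m)=\max_a\Big\{r_t(\ell,m,a)+\lambda\big(1-p^{\rm E}_t(\ell,m,a)\big)\sum_z\bar Q(\ell,z)\,\bar v_{t+1}(z,m\vee a)\Big\}.$$
By backward induction, (A), (B), and the IFR property of $\bar Q$ make $\bar v_t$ nonnegative and nondecreasing in $\ell$. By (a), replacing $\bar Q$ with any $Q'\in\mathcal Q^{\rm PIM}$ cannot decrease the sum. A second backward induction shows that $\bar\pi$ earns at least $\bar v_t$ against any sequence of such matrices. Against the constant sequence $\bar Q$, no policy earns more than $V(\bar Q)$.

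(c) We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al. 2005, Theorem 5.1). Suppose a class of sets has at most $s$ traces on any $2N$ points. Then each of
$$\sup_A\frac{\nu(A)-\hat\nu(A)}{\sqrt{\nu(A)}},\qquad\sup_A\frac{\hat\nu(A)-\nu(A)}{\sqrt{\hat\nu(A)}}$$
exceeds $2\sqrt{(\ln s+\ln(4/\alpha'))/N}$ with probability at most $\alpha'$. For rectangles, $s\le(2N+1)^4$. Taking $\alpha'=\alpha/(2T)$ and a union bound gives $\Pr(\mathcal E)\ge1-\alpha$.

For $z\in I=[x',x]$, the IFR property gives $F_Q(x,y)-F_Q(x',y')\le F_Q(z,y)-F_Q(z,y')$. Averaging over $z$ bounds the left side by $\nu_t(I\times J)/\nu_t(I\times\mathcal L)$. By (1), $Q$ satisfies (2). The last claim follows from (b). □

In all proofs of upper bounds, we fix data for which $\mathcal E$ holds. Let $\varphi_t$ be the distribution function of $\ell_t$ under $Q$. Put $x_t(p)=\min\{x:\varphi_t(x)\ge p\}$ for $0<p\le1$, and $x_t(p)=x_t(1)$ for $p>1$. For a fixed $t<T$, define
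$$G(p,y)=F_Q(x_t(p),y),\qquad\bar G(p,y)=F_{\bar Q}(x_t(p),y),$$
and extend both to real $y\in[0,|\mathcal L|]$ by linear interpolation. They are nonincreasing in $p$, and continuous and nondecreasing in $y$. We also use the nonnegative functions
$$\Phi=\bar G-G,\qquad D_\delta(p,y)=G(p,y)-G(p+\delta,y).$$

**LEMMA 1.** *Let $0<p'<p\le1$ and $y'\le y$. Put $\delta=p-p'$ and $d=G(p',y)-G(p,y')$. Then*
$$\bar G(p,y)\le G(p',y)+16\sqrt{\eta/\delta}, \tag{4}$$
*and for every $\gamma\in(0,1]$,*
$$\Phi(p,y)-\Phi(p',y')\le[G(p',y)-G(p,y)]+[G(p',y')-G(p,y')]+\gamma d+\frac{128\,\eta}{\gamma\delta}. \tag{5}$$

**Proof of Lemma 1.** Put $\sigma=\sqrt{\eta/\delta}$. We first show that
$$\bar G(p,y)-\bar G(p',y')\le(\sqrt d+8\sigma)^2. \tag{6}$$
This is trivial if $\sigma\ge1/4$, so suppose $\sigma<1/4$. For integers $y'\le y$, take $I=[x_t(p'),x_t(p)]$ and $J=(y',y]$. Then $\nu_t(I\times\mathcal L)\ge\delta$, and every row of $Q$ in $I$ gives $J$ probability at most $d$. By (1), constraint (2) is present, and the square root of its right side is at most
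$$\frac{\sqrt d+2\sigma}{1-2\sigma}\le\sqrt d+8\sigma.$$
For real $y'\le y$, apply the integer case to $\lfloor y'+\omega\rfloor$ and $\lfloor y+\omega\rfloor$, and average over $\omega\in[0,1)$. This proves (6), because its right side is concave in $d$.

With $y'=0$, (6) gives $\sqrt{\bar G(p,y)}\le\sqrt{G(p',y)}+8\sigma$, which implies (4). Inequality (5) follows from (6) and $(\sqrt d+8\sigma)^2\le(1+\gamma)d+128\sigma^2/\gamma$. □

Next we represent the chain by its random inputs. For $u\in(0,1]^T$, let $\ell_1(u)$ be the $u_1$-quantile of $\mu$, and let $\ell_{k+1}(u)$ be the $u_{k+1}$-quantile of row $\ell_k(u)$ of $Q$. Define $\bar\ell_k(u)$ in the same way from $\bar Q$. For uniform $u$, these are the two Markov chains. By induction, both paths are nondecreasing in $u$, and $\bar\ell_k(u)\le\ell_k(u)$.

A randomized policy that knows the TPMs can generate the inputs as it observes the path. It draws $u_k$ uniformly from the interval that is consistent with the observed transition. Hence rules that use $u_1,\dots,u_k$ at epoch $k$ cannot exceed the optimal value.

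**LEMMA 2.** *For each $t\le T$, there is a nondecreasing function $P_t:(0,1]^t\to[0,1]$ such that $P_t(u)$ is uniform for uniform $u$, and $x_t(P_t(u))=\ell_t(u)$ almost everywhere. Moreover, if $s\ge0$ and $u,\,u+s\mathbf 1\in(0,1]^t$, then*
$$P_t(u+s\mathbf 1)\ge P_t(u)+s^t.$$

**Proof of Lemma 2.** The function $Z(u)=(t+1)\ell_t(u)+\sum_{k\le t}u_k$ is strictly increasing in each coordinate and has a continuous distribution. Let $P_t(u)$ be the volume of $\{u':Z(u')\le Z(u)\}$. Then $P_t$ is nondecreasing and uniformly distributed. Since $Z$ orders inputs first by $\ell_t$, we have $x_t(P_t)=\ell_t$ almost everywhere. Finally, every interior point $u'$ of the box with corners $u$ and $u+s\mathbf 1$ satisfies $Z(u)<Z(u')<Z(u+s\mathbf 1)$. This box has volume $s^t$. □

Let $W_t$ be the optimal value when the first $t-1$ transitions follow $Q$ and the others follow $\bar Q$. Then
$$V(Q)-V(\bar Q)=\sum_{t=1}^{T-1}(W_{t+1}-W_t). \tag{7}$$
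Fix $t<T$ and a deterministic policy that attains $W_{t+1}$. For $u\in(0,1]^t$, let $a_1(u),\dots,a_t(u)$ be its actions along $\ell_1(u),\dots,\ell_t(u)$. Let $f_u(z)$ be the expected total reward given these states and actions, given $\ell_{t+1}=z$, and with optimal continuation under $\bar Q$.

The function $f_u$ is nondecreasing and takes values in $[0,1]$. Its increments $\beta_u(y)=f_u(y+1)-f_u(y)$ are therefore nonnegative and sum to at most one. For a function $\Psi(p,y)$ and uniform $u$, write
$$\langle\Psi\rangle=\mathbb E\sum_{y=1}^{|\mathcal L|-1}\beta_u(y)\,\Psi(P_t(u),y).$$

**LEMMA 3.** *For every $\delta\ge0$,*
$$\langle D_\delta\rangle\le t\delta^{1/t}. \tag{8}$$
*For every $\delta\in[0,1]$,*
$$W_{t+1}-W_t\le t\delta^{1/t}+\big\langle\bar G(p+\delta,y)-G(p,y)\big\rangle. \tag{9}$$

**Proof of Lemma 3.** Inequality (8) is trivial for $\delta>1$, so let $s=\delta^{1/t}\le1$. Suppose transition $t$ follows $Q'\in\{Q,\bar Q\}$, earlier transitions follow $Q$, and later ones follow $\bar Q$. Consider the policy that generates the inputs $\tilde u$ and plays $a_k(\tilde u-s\mathbf 1)$ at each epoch $k\le t$, as long as all inputs so far exceed $s$. Otherwise it acts arbitrarily. After epoch $t$ it continues optimally.

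Suppose $\tilde u=u+s\mathbf 1$ with $u\in(0,1-s]^t$. The actual path dominates $\ell_1(u),\dots,\ell_t(u)$, so the reward given $\ell_{t+1}=z$ is at least $f_u(z)$. By Lemma 2, the actual state at epoch $t$ is almost surely at least $x_t(P_t(u)+\delta)$. The excluded values of $u$ have volume at most $ts$. Since $Q'$ is IFR, the policy earns at least
$$\mathbb E\sum_zQ'\big(x_t(P_t(u)+\delta),z\big)f_u(z)-ts=W_{t+1}+\big\langle G(p,y)-F_{Q'}(x_t(p+\delta),y)\big\rangle-ts,$$
where the equality is summation by parts. For $Q'=Q$, the policy earns at most $W_{t+1}$, which gives (8). For $Q'=\bar Q$, it earns at most $W_t$, which gives (9). □

**Proof of Proposition 2.** By (9) with $\delta=0$, we have $W_{t+1}-W_t\le\langle\Phi\rangle$. For each $m$, let $\beta^m$ be the vector of increments of $\bar v_{t+1}(\cdot,m)$, normalized to sum to one, or zero if that function is constant. Every $\beta_u$ equals some $\beta^m$ multiplied by a number in $[0,1]$. For $0<\delta<1$, inequality (4) gives
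$$\langle\Phi\rangle\le\delta+16\sqrt{\eta/\delta}+\sum_{m,y}\beta^m(y)\int_\delta^1[G(p-\delta,y)-G(p,y)]\,dp\le(|\mathcal M|+1)\delta+16\sqrt{\eta/\delta}.$$
Take $\delta=(\eta/|\mathcal M|^2)^{1/3}$ and use (7). If this $\delta$ is at least one, the proposition is trivial. □

The next lemma is used for Proposition 3(b). Below any threshold $y$, it finds a nearby threshold $y'$ at which rows can be pooled with little bias. The bound on the bias does not depend on $y$.

**LEMMA 4.** *Let $0<\varepsilon\le1/2$, and let $1/\Delta$ be a positive integer. There is a function $\Lambda\ge0$ on $(0,1]$ with $\int_0^1\Lambda\le\varepsilon\ln(1+1/\varepsilon)$ that has the following property. For every $p\in(\varepsilon\Delta,1]$ and every $y$, some $y'\in[0,y]$ satisfies*
$$G(p-\varepsilon\Delta,y')-G(p,y')\le4\Lambda(p),\qquad G(p,y)-G(p,y')\le2D_\Delta(p,y)+\varepsilon+\Lambda(p).$$

**Proof of Lemma 4.** Put $\delta=\varepsilon\Delta$ and partition $(0,1]$ into intervals $(b-\Delta,b]$. For each right endpoint $b$ and each $z\in[0,1]$, let $y_b(z)$ be the least $y$ with $G(b,y)=z$. For $0<q\le b$, define
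$$A_b(q)=\int_0^1\ln\big(\varepsilon+G(q,y_b(z))-z\big)\,dz.$$
This function is nonincreasing and takes values in $[\ln\varepsilon,\ln(1+\varepsilon)]$. Set $\Lambda(p)=A_b(p-\delta)-A_b(p)$ for $p\in(b-\Delta,b]$ with $p>\delta$, and $\Lambda(p)=0$ for $p\le\delta$. The integral of $\Lambda$ over each of the $1/\Delta$ intervals telescopes to at most $\delta\ln(1+1/\varepsilon)$. This proves the integral bound.

Given $p\in(b-\Delta,b]$ and $y$, put
$$z_0=G(b,y),\qquad D=G(p,y)-z_0\le D_\Delta(p,y),\qquad r=\varepsilon+D+\Lambda(p).$$
If $z_0\le r$, then $y'=0$ satisfies both inequalities. Otherwise, observe that
$$\Lambda(p)=\int_0^1\ln\Big(1+\frac{G(p-\delta,y_b(z))-G(p,y_b(z))}{\varepsilon+G(p,y_b(z))-z}\Big)\,dz.$$
The integrand is nonnegative, so it is at most $\Lambda(p)/r\le1$ at some $z\in[z_0-r,z_0]$. Take $y'=y_b(z)\le y$. The denominator at this $z$ is at most $\varepsilon+D+r\le2r$. Hence
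$$G(p-\delta,y')-G(p,y')\le2r\big(e^{\Lambda(p)/r}-1\big)\le4\Lambda(p).$$
Also $G(p,y')\ge z\ge z_0-r$, so $G(p,y)-G(p,y')\le D+r$. This is the second inequality. □

**Proof of Proposition 3(b).** Fix $t<T$ and put $\varepsilon=\eta^{t/(t^2+t+1)}$. We show that
$$W_{t+1}-W_t\le Ct\varepsilon\ln^3N. \tag{10}$$
This suffices by (7), because we may assume $\eta\le1$, and $t/(t^2+t+1)$ is nonincreasing for $t\ge1$. In proving (10), we may assume $\varepsilon\le1/2$.

*Scales.* Let $K\ge0$ be the largest integer with $2^{-K}\ge\varepsilon^{t-1}$. Since $\varepsilon^{t-1}\ge\eta\ge1/N$, we have $K\le\log_2N$. Put
$$\Delta_k=2^{-k},\qquad\delta_k=\varepsilon\Delta_k,\qquad\gamma_k=\varepsilon\Delta_k^{-1/t},\qquad\delta=\delta_{K+1}\le\varepsilon^t.$$
For $0\le k\le K$, we have $\gamma_k\le1$ and
$$\frac{\eta}{\gamma_k\delta_k}=\eta\,\varepsilon^{-2}\Delta_k^{-(t-1)/t}\le\eta\,\varepsilon^{-2-(t-1)^2/t}=\varepsilon. \tag{11}$$
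Let $\Lambda$ be the sum of the functions that Lemma 4 gives for $\Delta_0,\dots,\Delta_K$. Then $\int_0^1\Lambda\le C\varepsilon\ln^2N$.

*Thresholds.* Fix $y$ and $p\in(\varepsilon,1-\delta]$, and put $q=p+\delta$. Let $y'_k$ be the threshold that Lemma 4 gives at $(q,y)$ for $\Delta_k$. Set $y_k=\max_{j\le k}y'_j$, so that $y_0\le\dots\le y_K\le y$. Each $y_k$ equals some $y'_j$ with $\delta_j\ge\delta_k$. Also $y_k\ge y_k'$ and $D_{\Delta_k}(q,y)\le D_{2\Delta_k}(p,y)$. Therefore
$$G(q-\delta_k,y_k)-G(q,y_k)\le4\Lambda(q),\qquad G(q,y)-G(q,y_k)\le2D_{2\Delta_k}(p,y)+\varepsilon+\Lambda(q). \tag{12}$$

*Chaining.* Apply (5) to consecutive points of the sequence
$$(q-\delta_0,0),\ (q-\delta_1,y_0),\ \dots,\ (q-\delta_{K+1},y_K),\ (q,y).$$
Number the steps $0,\dots,K+1$. At the first point, $\Phi=0$. By (12), each bracket in (5) is at most $4\Lambda(q)$, except for the bracket at $y$ in the last step, which equals $D_\delta(p,y)$.

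In step $0$, take $\gamma=\gamma_0=\varepsilon$ and use $d\le1$. In step $k+1$, for $0\le k\le K$, take $\gamma=\gamma_k$. In that step, (12) and $D_\delta\le D_{2\Delta_K}$ give
$$d\le3D_{2\Delta_k}(p,y)+\varepsilon+5\Lambda(q).$$
A step that uses $\gamma_k$ increases the first coordinate by at least $\delta_k/4$. By (11), the last term of (5) is then at most $512\varepsilon$.

Sum over the steps and use $\bar G(q,y)-G(p,y)=\Phi(q,y)-D_\delta(p,y)$. This gives
$$\bar G(p+\delta,y)-G(p,y)\le C(K+1)\big(\Lambda(p+\delta)+\varepsilon\big)+3\sum_{k=0}^K\gamma_kD_{2\Delta_k}(p,y). \tag{13}$$

*Averaging.* Apply $\langle\cdot\rangle$ to (13). The excluded values of $p$ contribute at most $2\varepsilon$. The first term on the right does not depend on $y$, and $P_t(u)$ is uniform, so this term contributes at most $C\varepsilon\ln^3N$. By (8), $\gamma_k\langle D_{2\Delta_k}\rangle\le2t\varepsilon$ for each $k$. Finally, $t\delta^{1/t}\le t\varepsilon$. Substituting these bounds in (9) proves (10). □

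Both lower bounds average over a uniformly random $\theta$, as in Assouad's method (Tsybakov 2009). We use the following observation.

$(*)$ If the regret is at least $g'Y$, where $Y\in[0,1]$ and $\mathbb EY\ge1/4$, then $\Pr(Y\ge1/8)\ge1/7$. Hence, for some fixed $\theta$, the regret is at least $g'/8$ with probability at least $1/7$.

**Proof of Proposition 3(a).** Use the model of Section 4.1 with $c=\lceil(3N)^{1/(t^2+t+1)}\rceil$. It has $O(T^2+\log N)$ options. Put $g=1/(4wc)=1/(4c^t)$.

Condition on the state $x=(H,j,i)$ at epoch $t$, which determines the earlier path. We compare action sequences by the conditional expectation of $1+S+X$, counted as zero after absorption. For every valid action sequence, $\mathbb E[X\mid x]\in[0,1/w]$. With truthful claims, safe gives
$$X_0=\frac1w\Big(\frac14+\frac{j+1/2}{2c}\Big).$$
By (3), risky gives $X_0+g$ in expectation if $\theta_x=1$, and $X_0-g$ if $\theta_x=0$.

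Survival at epoch $k$ requires $\hat H_k\le H_k$. If $\hat H=H$, it also requires $\hat E_k\le E_k$. Every untruthful sequence is therefore worse than the truthful safe sequence by at least $g$:

- Absorption loses at least $1$.
- If the patient survives and $\hat H\ne H$, then $S$ falls by at least $(t+2-t)/w=2/w$, while $\mathbb E[X\mid x]$ rises by at most $1/w$.
- If the patient survives, $\hat H=H$, and some $\hat E_k\ne E_k$, then $S$ falls by at least $4g$, while $\mathbb E[X\mid x]\le X_0+g$.

Call the final choice *wrong* if it is safe when $\theta_x=1$, or risky when $\theta_x=0$. Let $Y$ be the probability that the returned policy makes a wrong choice for a new patient. The comparisons above show that the regret is at least $gY/(T(T+1))$.

Flipping $\theta_x$ affects a record only if it visits $x$ and has $d=i$. This has probability $c^{-t^2}c^{-(t-1)}$. The flip then changes a Bernoulli parameter in $[1/4,3/4]$ by $1/(2c)$. The Kullback–Leibler divergence between the two distributions of the data is therefore at most
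$$N\,c^{-t^2-t+1}\,\frac{(1/(2c))^2}{3/16}=\frac43\,Nc^{-(t^2+t+1)}\le\frac49.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Every guess of a uniformly random $\theta_x$ thus errs with probability at least $1/4$, so $\mathbb EY\ge1/4$. Apply $(*)$ and use $c^t\le2^t(3N)^{\kappa_T}\le2^TN^{\kappa_T}$. □

**Proof of Proposition 4(a).** Use the model of Section 4.2. It has $J(k+2)\le2T$ options, and $J\ge T/(2(k+1))$. A truthful policy that knows $\theta$ scores $\sum_iB_i+\max\{1/2,\theta_{j,B}\}$ in block $j$. Let $S^*$ be its total score.

Run the returned policy along the whole health path of a new patient. Call its choice in block $j$ *wrong* if it is safe when $\theta_{j,B}=1$, or risky when $\theta_{j,B}=0$. Let $Z$ be the number of wrong choices.

Survival requires $\hat B_i\le B_i$ for all $i$. If $\hat B\ne B$, the block then scores at most $\sum_iB_i$. If $\hat B=B$, survival also requires $\hat z\le\theta_{j,B}$. Thus no block scores more than under the truthful policy, and a block with a wrong choice scores at least $1/2$ less. The reward is therefore at most $\psi(S^*-Z/2)$.

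The patient's string $B$ in block $j$ is absent from block $j$ of all records with probability at least $1-N2^{-k}\ge3/4$. In that case, $\theta_{j,B}$ is independent of everything observed before the choice. Hence $\mathbb E[Z/J]\ge3/8$.

For uniform $\theta$, the score $S^*$ has mean $S_0$ and variance $J(k/4+1/16)\le T/4$. The event $\mathcal F=\{|S^*-S_0|\le4\sqrt T\}$ therefore has probability at least $63/64$. On $\mathcal F$,
$$\psi(S^*)-\psi(S^*-Z/2)\ge\frac{\min\{Z/2,\,4\sqrt T\}}{16\sqrt T}\ge g\,\frac ZJ,\qquad g=\min\Big\{\frac{J}{32\sqrt T},\ \frac14\Big\}.$$
Let $Y$ be the conditional expectation of $(Z/J)\mathbf 1_{\mathcal F}$ given $\theta$ and the returned policy. The regret is at least $gY$, and $\mathbb EY\ge3/8-1/64>1/4$. Now apply $(*)$. □

**Proof of Proposition 4(b).** We use the small-set expansion theorem (O'Donnell 2014, Section 9.5). Let $\xi$ be uniform on a Boolean cube, and obtain $\xi'$ by flipping each bit independently with probability $s\le1/2$. If a set $A$ has density $a$, then
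$$\Pr(\xi\in A,\ \xi'\in A)\le a^{1/(1-s)}. \tag{14}$$

Put
$$\delta=\eta^{1/6},\qquad b=\lceil4\ln(Th)\rceil,\qquad s=\frac{6\ln(Th)}{h},\qquad\tau=s\sqrt{Tb}.$$
We prove that $V(Q)-V(\bar Q)\le3\tau+28/h$, which implies the claim. We may assume $\tau\le1/2$. Then $s\le1/2$, and
$$(3/4)^b\le\frac1{Th},\qquad\delta^s=\frac1{Th},\qquad\delta\le\frac1{(Th)^2}.$$

*The coupling.* Independently for each $k\le T$, draw a pair $\xi_k,\xi_k'\in\{0,1\}^b$ as in (14) and a uniform $\omega_k\in(0,1]$. Identify bit strings with integers. With $\vee$ and $\wedge$ taken bitwise, put
$$U_k^+=2^{-b}\big([((\xi_k\vee\xi_k')+1)\bmod2^b]+\omega_k\big),\qquad U_k^-=2^{-b}\big([((\xi_k\wedge\xi_k')-1)\bmod2^b]+\omega_k\big).$$
The bits of $\xi\vee\xi'$ are independent with mean $(1+s)/2$, and those of $\xi\wedge\xi'$ are independent with mean $(1-s)/2$. Each has divergence at most $s^2$ from a fair bit. By Pinsker's inequality, each of $U^+$ and $U^-$ is within total variation distance $\tau$ of the uniform distribution. Both have positive densities.

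We show that $\bar\ell_t(U^+)\ge\ell_t(U^-)$ for all $t$, outside three unlikely events.

*First event.* Some coordinate wraps around modulo $2^b$. This has probability at most $2T(3/4)^b\le2/h$.

*Second event.* No coordinate wraps around, but $P_t(U^+)-P_t(U^-)\le\delta$ for some $t$. For such a $t$, both percentiles lie in an interval $I_j=[j\delta,(j+2)\delta]$ with $j$ an integer and $0\le j\le1/\delta$.

Associate with each $\zeta\in(\{0,1\}^b)^t$ the cell $\prod_{k\le t}(2^{-b}\zeta_k,\,2^{-b}(\zeta_k+1)]$. Let $A_j$ be the set of $\zeta$ whose whole cell is mapped into $I_j$ by $P_t$. Since $P_t$ is uniformly distributed, $A_j$ has density at most $2\delta$. The cells of $(\xi_1,\dots,\xi_t)$ and $(\xi'_1,\dots,\xi'_t)$ lie coordinatewise between $U^-$ and $U^+$. Since $P_t$ is nondecreasing, both strings belong to $A_j$. By (14) and a union bound over $t$ and $j$, the second event has probability at most
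$$T\cdot\frac2\delta\,(2\delta)^{1/(1-s)}\le8T\delta^s=\frac8h.$$

*Third event.* For some $t$, we have $\varphi_t(\ell_t(U^+))-\varphi_t(\bar\ell_t(U^+))>\delta$. Apply Proposition 2 to the undiscounted model with no treatment options, no absorption, and the single reward $\varphi_t(\ell_t)$. This model has the same $\bar Q$. For uniform $u$, the nonnegative variable $\varphi_t(\ell_t(u))-\varphi_t(\bar\ell_t(u))$ thus has mean at most $18T\delta^2$. By Markov's inequality and a union bound, the third event has probability at most $18T^2\delta+\tau\le18/h+\tau$.

Outside these events, almost surely and for every $t$,
$$\varphi_t(\bar\ell_t(U^+))\ge\varphi_t(\ell_t(U^+))-\delta\ge P_t(U^+)-\delta>P_t(U^-).$$
Hence $\bar\ell_t(U^+)\ge x_t(P_t(U^-))=\ell_t(U^-)$, as required.

*The policy.* Let $\boldsymbol a(u)$ be the actions of a deterministic optimal policy for $Q$ along $\boldsymbol\ell(u)$. Under $\bar Q$, use the following policy. At epoch $k$, generate the input $u_k$, draw $u'_k$ from the conditional distribution of $U_k^-$ given $U_k^+=u_k$, and play $a_k(u')$. This policy is nonanticipative. The pairs $(U_k^+,U_k^-)$ are independent across $k$, so $(u,u')$ is within total variation distance $\tau$ of $(U^+,U^-)$. Since $R$ is nondecreasing in the health path and lies in $[0,1]$,
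$$\begin{aligned}V(\bar Q)&\ge\mathbb E\,R\big(\bar{\boldsymbol\ell}(U^+),\boldsymbol a(U^-)\big)-\tau\\&\ge\mathbb E\,R\big(\boldsymbol\ell(U^-),\boldsymbol a(U^-)\big)-2\tau-\frac{28}h\\&\ge V(Q)-3\tau-\frac{28}h.\qquad\square\end{aligned}$$

**Proof of Corollary 1.** Take $\alpha=1/10$. By Proposition 1(c), every bound on $V(Q)-V(\bar Q)$ that holds on $\mathcal E$ for all monotone models is a bound on $\rho(N,T)$. The lower bounds apply to $\rho(N,T)$ because $1/7>1/10$. Part (a) now follows from Proposition 3.

For part (b), suppose $\lceil\log_2(4N)\rceil+1\le\sqrt T/6$. Then Proposition 4(a) applies and gives $\rho(N,T)>1/100$. Conversely, let $N=\lceil\exp(A\sqrt T\ln^{3/2}T)\rceil$ for a constant $A$. For large $T$, we have $\frac12\ln N\le h\le T$. Proposition 4(b) then gives $\rho(N,T)\le C/A$, which is at most $1/100$ when $A$ is large enough. □
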